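# Tail-Law Identification: A Proof by One Completed Square

Claude

*Autonomous unpublished manuscript*

## Abstract

TailDiff guides a diffusion sampler with a score for the adverse tail of the generated distribution. Its main theorem splits the excess population score into a non-negative boundary term and a multiple of the squared Cramér distance between tail laws. Existing arguments optimise the boundary and the tail law separately, with a different tool for each. We obtain both terms from one calculation: write the expected score as an ordinary integral and complete a square. The boundary inequality then reduces to the fact that each of two numbers is at least their minimum. The proof uses no derivatives and no results about scoring rules. It establishes the full theorem, gives the boundary term explicitly, and allows the reference law to have atoms.

## 1 Introduction

A simulator used for risk assessment has to reproduce its worst outcomes faithfully. An objective designed for this purpose should therefore be minimised exactly when the simulated tail is correct. Zhao et al. [2026, Theorem 1] prove this for the population objective of TailDiff, which is built from a score of Fissler et al. [2026]. They also decompose the penalty for an incorrect tail.

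The score has two arguments, a boundary and a tail law, and the known proofs have one stage for each. The first stage shows that the score is consistent for a quantile. The second reduces it, at the correct quantile, to the continuous ranked probability score (CRPS) and shows that the correct tail law is optimal.

This note removes the first stage. The usual calculation for the CRPS can be carried out at an arbitrary boundary, and its remainder is visibly non-negative. The note contributes the following:

- **Proof:** A single identity yields every assertion of the theorem. Appendix A.2 derives it from the definitions in three displayed equations.
- **Formula:** The same identity evaluates the boundary term and determines when it vanishes, for every reference law with a finite first moment.

## 2 Related Work

### 2.1 Scores for a Quantile and Its Tail Law

The score and the two-stage argument are due to Fissler et al. [2026, Theorem 5.3 and Sec. 5.3]. Their argument covers general tail functionals and already allows atoms. It is brief because it takes two results as inputs. One is the strict consistency of generalised piecewise linear losses for quantiles [Gneiting, 2011]. The other is the strict consistency of the underlying score, which here means strict propriety of the CRPS [Gneiting and Raftery, 2007]. A monotonicity condition on that score must also be verified.

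Zhao et al. [2026, Appendix C.2.1] work out both stages for the left tail of a continuous reference law and obtain the decomposition. We retain their observation that a tail law determines its own boundary. These are the two earlier arguments known to us, and Table 1 compares them with ours.

### 2.2 Threshold Representations

Integrating a score over thresholds is a classical device. It defines the CRPS [Matheson and Winkler, 1976] and its threshold-weighted versions [Gneiting and Ranjan, 2011], and completing a square under the integral is the standard proof of their propriety. Ehm et al. [2016, Theorem 1a] represent quantile scores as integrals over thresholds, which offers another route to our boundary formula. The integrand of that formula also occurs, up to sign, as the derivative of an empirical score in Zhao et al. [2026, Eq. (86)]. What we add is that one threshold integral handles the boundary and the tail law together.

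## 3 The Tail-Law Identification Problem

### 3.1 From Tail Laws to the Population Objective

Fix $\alpha\in(0,1)$. We identify a law on $\mathbb R$ with its right-continuous cumulative distribution function (CDF), and write $\mathcal M^1$ for the laws with a finite first absolute moment. The lower $\alpha$-quantile and the left-$\alpha$ tail law of $F$ are

$$
Q_\alpha(F)=\inf\{x:F(x)\ge\alpha\},\qquad F^\alpha=\frac{\min\{F,\alpha\}}{\alpha}.
$$

For $G\in\mathcal M^1$ and $u\in\mathbb R$, put

$$
A_G(u)=\int_{\mathbb R}\big(G(x)-\mathbf 1\{u\le x\}\big)^2\,dx-2u. \tag{1}
$$

The integral is $\mathrm{CRPS}(G,u)$. Writing $\wedge$ and $\vee$ for minimum and maximum, the score of the pair $(v,G)$ at an observation $y$ is

$$
\begin{aligned}
\mathcal S(v,G;y)&=\mathbf 1\{y\le v\}A_G(y)+\big(\mathbf 1\{y>v\}-(1-\alpha)\big)A_G(v)\\
&=A_G(y\wedge v)-(1-\alpha)A_G(v).
\end{aligned}\tag{2}
$$

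Let $P\in\mathcal M^1$ be the reference law, which Zhao et al. denote by $F_{\rm ref}$. The expected score and the population objective are

$$
L_P(v,G)=\mathbb E_{Y\sim P}\,\mathcal S(v,G;Y),\qquad \mathcal L(F)=L_P\big(Q_\alpha(F),F^\alpha\big).
$$

### 3.2 Why One Calculation Suffices

By Equation (2), the reference law enters the expected score through the CDF of $Y\wedge v$, with mass $1-\alpha$ subtracted at $v$. This is the function

$$
P_v(x)=\begin{cases}P(x),&x<v,\\ \alpha,&x\ge v,\end{cases}\tag{3}
$$

which need not be monotone. At each point $x$, the boundary $v$ selects one of the two numbers $P(x)$ and $\alpha$. The true quantile always selects the smaller one. The expected score turns out to be an integral in which $P_v$ has a positive coefficient, so the true quantile is optimal point by point.

## 4 Theoretical Analysis

**Population identification.** Write $q=Q_\alpha(P)$ and $q^+=\inf\{x:P(x)>\alpha\}$ for the lower and upper reference quantiles. Following Zhao et al., define the boundary discrepancy of a candidate $F$ by

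$$
\mathcal B_\alpha(F;P)=L_P\big(Q_\alpha(F),F^\alpha\big)-L_P(q,F^\alpha).
$$

**Theorem 1** (Identification of the tail law)**.** *Let $P,F\in\mathcal M^1$ and $v=Q_\alpha(F)$. Then*

$$
\mathcal L(F)-\mathcal L(P)=\mathcal B_\alpha(F;P)+\alpha\int_{\mathbb R}\big(F^\alpha(x)-P^\alpha(x)\big)^2\,dx\ \ge\ 0, \tag{4}
$$

*and $\mathcal L(F)=\mathcal L(P)$ if and only if $F^\alpha=P^\alpha$. The boundary discrepancy is*

$$
\mathcal B_\alpha(F;P)=\int_{v\wedge q}^{v\vee q}\big(3-2F^\alpha(x)\big)\,|P(x)-\alpha|\,dx\ \ge\ 0, \tag{5}
$$

*and it vanishes if and only if $q\le v\le q^+$. In particular, if $P$ is strictly increasing near $q$, it vanishes if and only if $v=q$.*

**Interpretation:** Taking $P$ continuous and strictly increasing near $q$ gives every assertion of Theorem 1 of Zhao et al. Continuity plays no role. Strict increase is needed only to ensure that the boundary term, taken alone, has a unique zero. Appendix A.2 contains the proof. Proposition 1 in Appendix A.3 then shows that the boundary term lies between one and three times the excess pinball loss.

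**Comparison with earlier proofs.** Our proof exchanges one pair of integrals and completes one square. That is the work in the standard proof of propriety of the CRPS, which is one ingredient of the earlier arguments. Table 1 shows what becomes of the others.

Table 1: Steps in the proofs of tail-law identification.

| Step | Fissler et al. [2026] | Zhao et al. [2026] | This note |
|---|---|---|---|
| Monotonicity of $A_G$ | Condition to be checked | Derivative of the CRPS, with subgradients at atoms | Replaced by $3-2G\ge1$ |
| Optimal boundary | Cited theorem on quantile scores | Stieltjes integrals for $v>q$ and $v<q$ | $P_v\ge\min\{P,\alpha\}$ |
| Passage to an expectation under the tail law | Stieltjes identity at the quantile | Uses $P(q)=\alpha$ | Not needed |
| Optimal tail law | Cited propriety of the CRPS | Separate CRPS decomposition | Same identity as the boundary |

## 5 Discussion

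The two terms of the TailDiff decomposition are the square and the remainder of one quadratic expression. Because the calculation allows atoms, it applies unchanged when the reference law is the empirical distribution of a finite sample.

**Limitations.** The simplification uses the quadratic form of the CRPS, so it does not replace the argument of Fissler et al. for general scores. Like the original theorem, it concerns one scalar outcome and the exact quantile and tail law of the candidate. It makes no claim about the smoothed objective used in sampling or about convergence of the guided sampler.

## A Theoretical Results and Proofs

### A.1 Notation and Preliminary Identities

Integrals without limits are over $\mathbb R$, and we suppress the argument $x$. Put $H=P^\alpha$ and $I_u(x)=\mathbf 1\{u\le x\}$. The first absolute moment of a law $G$ is $\int|G-I_0|\,dx$. Since $|F^\alpha-I_0|\le|F-I_0|/\alpha$, the tail law of any $F\in\mathcal M^1$ is again in $\mathcal M^1$.

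By right-continuity, $F(x)\ge\alpha$ if and only if $x\ge Q_\alpha(F)$. Hence $P_q$, defined in Equation (3), selects the smaller of $P(x)$ and $\alpha$ at every $x$. The function $P_v$ makes the opposite selection between $v$ and $q$ and the same selection elsewhere. Thus

$$
P_q=\min\{P,\alpha\}=\alpha H,\qquad P_v-P_q=|P-\alpha|\,\mathbf 1_{[v\wedge q,\,v\vee q)}. \tag{6}
$$

### A.2 Proof of Theorem 1

*Proof.* First let $v\in\mathbb R$ and $G\in\mathcal M^1$ be arbitrary. Since $\int(I_u-I_0)\,dx=-u$ and $I_u^2=I_u$, Equation (1) reads

$$
A_G(u)=\int\big[(G-I_u)^2+2(I_u-I_0)\big]\,dx=\int\big[G^2+(3-2G)I_u-2I_0\big]\,dx. \tag{7}
$$

Insert this into Equation (2) and take expectations. Because $\mathbb E\,I_{Y\wedge v}-(1-\alpha)I_v=P_v$, we obtain

$$
L_P(v,G)=\int\big[\alpha G^2+(3-2G)P_v-2\alpha I_0\big]\,dx. \tag{8}
$$

Fubini's theorem applies because the integrand in Equation (7) has $L^1$ norm at most $\int|G-I_0|\,dx+3|u|$, and $\mathbb E|Y\wedge v|<\infty$.

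Now subtract Equation (8) for the pair $(q,H)$, use $P_q=\alpha H$, and complete the square:

$$
\begin{aligned}
L_P(v,G)-L_P(q,H)&=\int\big[(3-2G)(P_v-P_q)+\alpha(G^2-H^2)-2\alpha H(G-H)\big]\,dx\\
&=\int(3-2G)(P_v-P_q)\,dx+\alpha\int(G-H)^2\,dx.
\end{aligned}\tag{9}
$$

Both integrands in the last line are non-negative, by Equation (6) and $3-2G\ge1$, so the split is legitimate. The first integral vanishes at $v=q$ and the second does not involve $v$. The first therefore equals $L_P(v,G)-L_P(q,G)$. Taking $(v,G)=(Q_\alpha(F),F^\alpha)$ and using Equation (6) proves Equations (4) and (5).

If $\mathcal L(F)=\mathcal L(P)$, then $F^\alpha=H$ almost everywhere, and hence everywhere by right-continuity. Conversely, if $F^\alpha=H$, then $v=\min\{x:F^\alpha(x)=1\}=q$, and both terms vanish.

Finally, $P<\alpha$ to the left of $q$, $P=\alpha$ on $[q,q^+)$, and $P>\alpha$ to the right of $q^+$. The integral in Equation (5) therefore vanishes exactly when $q\le v\le q^+$. If $P$ is strictly increasing near $q$, then $q^+=q$. $\square$

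### A.3 Comparison with the Pinball Loss

The remaining two subsections are consequences of Theorem 1 and are not used in its proof. Let $\rho_\alpha(v,y)=(\mathbf 1\{y\le v\}-\alpha)(v-y)$ be the pinball loss, and let $R_\alpha(v)=\mathbb E_{Y\sim P}[\rho_\alpha(v,Y)-\rho_\alpha(q,Y)]$ be its expected excess.

**Proposition 1** (Size of the boundary term)**.** *In the setting of Theorem 1,*

$$
R_\alpha(v)\le\mathcal B_\alpha(F;P)\le3R_\alpha(v),
$$

*and the first inequality is an equality whenever $v\le q$.*

*Proof.* With oriented integrals, $\rho_\alpha(v,y)-\rho_\alpha(q,y)=\int_q^v(I_y-\alpha)\,dx$. Taking expectations gives

$$
R_\alpha(v)=\int_q^v(P-\alpha)\,dx=\int_{v\wedge q}^{v\vee q}|P-\alpha|\,dx.
$$

The weight $3-2F^\alpha$ in Equation (5) lies in $[1,3]$ and equals $1$ on $[v,\infty)$. $\square$

### A.4 A Concrete Pair

*Remark* 1 (Both constants are attained). Let $P$ be uniform on $[0,1]$ and let $F$ be the point mass at $v\in[0,1]$. Then $q=\alpha$, $F^\alpha=I_v$, and $R_\alpha(v)=(v-\alpha)^2/2$. The weight in Equation (5) is identically $1$ if $v<\alpha$ and identically $3$ if $v>\alpha$. Hence $\mathcal B_\alpha(F;P)=R_\alpha(v)$ in the first case and $\mathcal B_\alpha(F;P)=3R_\alpha(v)$ in the second, so neither constant in Proposition 1 can be improved.
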